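\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\SiLK}{\ensuremath{\mathcal{S}\mathit{i}\mathbf{LK}}}
\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKE}{\ensuremath{\mathbf{LKE}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\ifz}{\mathrm{if}}
\newcommand{\oo}{\mathsf{o}}

\title{Counting the Components of a Proof Schema}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Inductive proofs usually rest on lemmata that are themselves proved by induction. Gentzen showed that in Peano arithmetic all these inductions can be fused into one. In the \SiLK-calculus for proof schemata each induction is a separate {\em component}, and we ask whether a fixed number of components is enough. We work with one numeric parameter, no numeric quantifiers, and equational theories made of primitive recursive definitions. The answer is negative: for every $k$ some sequent needs exactly $k$ components, even when arbitrary cuts and new definitions are allowed. If equality axioms for the numeric sort are added, the answer is reversed: with new definitions, eight components suffice for every provable sequent.
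\end{abstract}

\section{Introduction}

A proof schema describes an infinite sequence of \LK-proofs by finitely many derivations which call one another through {\em links}. The idea arose in the analysis of F\"urstenberg's proof by Baaz et al.~\cite{Baaz} and was made precise by Dunchev et al.~\cite{DLRW}. Cerna and Lettmann~\cite{CL} introduced the \SiLK-calculus, in which a schema is built from components. Each component is an induction on the single numeric parameter $n$. Once it is closed, later components may call it at $g(n)$ for any primitive recursive function $g$.

The meaning of a finished collection of components is given in~\cite{CL} by a single formula, following Gentzen. His fusion theorem~\cite{Gentzen} says that every theorem of Peano arithmetic follows, over a weak base theory, from the universal closure of one inductive formula (see also~\cite[Cor.~2.10]{HW}). This suggests a question which, to our knowledge, has not been considered: {\em can components be fused inside the calculus, so that a fixed number of them always suffices?} Gentzen's formula quantifies over numbers, which the calculus does not allow. But one may define iterated conjunctions and very fast link functions, so a bounded version of his argument seems within reach.

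We answer the question for equational theories consisting of primitive recursive definitions. Cuts and new definitions may be used freely.
\begin{itemize}
\item Suppose the end-sequent depends on no defined numeric functions and only on defined symbols with one numeric argument. Then a proof with $k$ components yields \LK-proofs of its instances whose height is bounded by a fixed iterate of the $k$-th Ackermann branch, {\em whatever the link functions are} (Theorem~\ref{thm:bound}). Ordinary unrolling has no such bound: with two components its height can exceed any prescribed primitive recursive function.
\item For every $k$ there is a sequent which needs exactly $k$ components (Theorem~\ref{thm:strict} and Corollary~\ref{cor:all}).
\item If equality axioms for the numeric sort are added, eight components always suffice (Theorem~\ref{thm:eight}). The main step is to derive induction with side parameters while using only one numeric variable.
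\end{itemize}

The closest earlier results concern nested applications of the $\Sigma_1$-induction rule, which climb the Grzegorczyk hierarchy over elementary arithmetic; see Parsons~\cite{Parsons} and Beklemishev~\cite{Bek}. Those bounds start from a slowly growing base language, so they give no separation when every primitive recursive function is available from the outset. Hetzl and Vierling~\cite{HV} obtain unprovability results for clause set cycles, a related one-parameter formalism with restricted induction formulas. Later work on schemata gains strength by adding parameters or more general recursion~\cite{CLo,LLM25,LLM26}. The role that equality plays for us has a precedent in Friedman~\cite{Friedman}: the identities of primitive recursive arithmetic without induction are decidable, but become undecidable once every nonzero number is required to be a successor. Finally, the use of pairing to remove parameters from {\em definitions} is classical~\cite{Robinson}. Our difficulty is that the pairing laws must themselves be {\em proved} with one variable.

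Section~\ref{sec:prelim} fixes the calculus. In Section~\ref{sec:monadic} we reduce every proof to one with unary numeric functions. In Section~\ref{sec:eval} we give these functions a slow interpretation and prove the bound on heights. Section~\ref{sec:number} contains the hierarchy theorem and the fusion theorem, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Schematic Language}

There are two sorts, $\omega$ (numbers) and $\iota$ (individuals). Numeric terms are built from $0$, $s$, the parameter $n$, and defined function symbols with numeric arguments. The parameter is the only numeric variable in a sequent, and quantifiers range over $\iota$. Uninterpreted predicates and $\iota$-valued functions may take arguments of both sorts; we count schematic variables among these functions. We often omit parentheses after unary symbols.

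An {\em equational theory} $\E$ is a finite list of primitive recursive definitions\footnote{The paper~\cite{CL} admits more general convergent rewrite systems. All our results concern the format given here.}
\[
D(0,\bar y;\bar z)\equiv E_0,\qquad D(sx,\bar y;\bar z)\equiv E_1 .
\]
Here $D$ is a numeric function, an $\iota$-valued function or a predicate. The variables $x,\bar y$ are numeric, and $\bar z$ are of sort $\iota$ (and absent if $D$ is numeric). The right-hand sides have no further free variables. They may contain earlier defined symbols and, if they are formulas, quantifiers. In addition, $E_1$ may contain calls $D(x,\bar y;\bar r)$ with arbitrary $\iota$-terms $\bar r$, and these calls may be nested.

The rules are convergent, and $E\nf$ denotes the normal form of $E$. The calculus \LKE\ is \LK, including cut, with a rule that replaces an expression by one with the same normal form. As in~\cite{CL}, the only axioms are $A\vdash A$.

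\subsection{Components}

We describe a \SiLK-proof by listing its component groups in the order in which they are closed, as in the pre-proof schema normal form of~\cite{CL}.

\begin{definition}\label{def:proof}
A {\em proof with $k$ components} consists of sequents $S_1(n),\dots,S_k(n)$ and, for each $j$,
\begin{enumerate}
\item a {\em basecase}, which is an \LKE-proof of $S_j(0)$;
\item a {\em stepcase}, which is an \LKE-derivation of $S_j(sn)$ from links $S_j(n)\sigma$ and $S_i(g(n))\sigma$, where $i<j$, the {\em link term} $g(n)$ is any numeric term, and $\sigma$ substitutes terms for free $\iota$-variables.
\end{enumerate}
Its end-sequent is $S_k(n)$. The {\em component number} of a provable sequent is the least $k$ for which it has such a proof over some extension of its equational theory.
\end{definition}

Links at closed terms can be removed by unrolling. Hence a derivation of a sequent $S(n)$ from links to earlier components is itself a component: substitute $sn$ for the stepcase, and substitute $0$ and unroll for the basecase.\footnote{In~\cite{CL} a group without self-links may end in $S(h(n))$ for a term $h(n)$ other than $sn$. We read it in this way, as a component for the sequent $S(h(n))$.} Given a proof, we write $\varphi_j(n)$ for the conjunction of the universal closures, over $\iota$, of the formulas expressing $S_1(n),\dots,S_j(n)$.

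\subsection{Rates of Growth}

We use the Ackermann branches
\[
F_0(x)=x+2,\qquad F_{j+1}(0)=1,\qquad F_{j+1}(x+1)=F_j(F_{j+1}(x)).
\]
Thus $F_1(x)=2x+1$, $F_2(x)=2^{x+1}-1$, and $F_3$ grows like a tower. A function is {\em $j$-bounded} if it is bounded by a fixed iterate of $F_j$. The following facts are standard~\cite{Rose}. The $j$-bounded functions are closed under composition and, for $j\geq1$, under sums. They are $(j+1)$-bounded, and so is $x\mapsto F_j^{cx}(c)$ for every constant $c$. The function $F_{j+1}$ is not $j$-bounded.

We also use the usual bound for cut-elimination~\cite[Sect.~2.4]{Buss}. If the height of an \LK-proof and the logical depth of its formulas are at most $h$, then its end-sequent has a cut-free proof whose number of logical inferences is at most a tower of twos of height $O(h)$. This is a $3$-bounded function of $h$.

\section{Reduction to Monadic Theories}\label{sec:monadic}

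Every numeric term in a proof is a function of $n$ alone. We use this to replace all definitions by unary ones.

\begin{definition}
A {\em monadic theory} has finitely many defined symbols, each with one numeric argument and rules $D(0;\bar z)\equiv E_0$ and $D(sn;\bar z)\equiv E_1$. No defined symbol occurs in $E_0$. In $E_1$, the numeric argument of each defined symbol is built from $n$ by defined symbols only.

Each occurrence of a defined symbol $D'$ in $E_1$ gives an edge $D\to D'$. The edge is {\em inner} if the numeric argument of that occurrence is $n$, and {\em outer} otherwise. We require that no cycle of this graph contains an outer edge.
\end{definition}

Such a theory is a simultaneous primitive recursion. It is convergent, and Definition~\ref{def:proof} applies to it.

Fix an equational theory $\E$ and write $E\circ t$ for $E[n\backslash t]$. A normal numeric term is {\em neutral} if it is neither $0$ nor a successor. Substituting a neutral term for $n$ preserves normality. A {\em head} is a defined symbol together with normal numeric arguments, the first of which is neutral; its $\iota$-arguments are left open. Every head contains $n$. A head is {\em prime} if it is not of the form $e\circ v$ with $e$ a head and $v\neq n$ neutral.

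Every head factors uniquely as $e\circ w_1\circ\dots\circ w_r$ with prime factors. Indeed, suppose $e_1\circ v_1=e_2\circ v_2$ with $v_1,v_2$ prime. Every occurrence of $n$ lies in a copy of $v_1$ and in a copy of $v_2$, and these copies are nested. So the larger of the two terms arises by substituting the smaller into a neutral term. Primality gives $v_1=v_2$, and then $e_1=e_2$.

Introduce a symbol $[e]$ with one numeric argument for each prime head $e$. Let $E^\flat$ be obtained from $E\nf$ by writing each head as the composite of the symbols of its factors. The new symbols have the rules
\begin{equation}\label{eq:flat}
[e](0;\bar z)\equiv (e(\bar z)\circ 0)^\flat,\qquad
[e](sn;\bar z)\equiv (e(\bar z)\circ sn)^\flat .
\end{equation}

\begin{lemma}\label{lem:monadic}
Let $S$ have a proof with $k$ components over $\E$, and let $H$ be any sufficiently large finite set of prime heads. Take the rules~\eqref{eq:flat} for $e\in H$, and define the other new symbols on their right-hand sides to be arbitrary constants. This is a monadic theory, and $S^\flat$ has a proof with $k$ components over it.
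\end{lemma}

\begin{proof}
First use all the rules~\eqref{eq:flat}. Expanding $[e]$ back to $e$ erases no argument, so it turns each rewrite step into at least one $\E$-step. It also turns normal forms into normal forms. By unique factorization, $E^\flat\circ t^\flat$ therefore rewrites to $(E\circ t)^\flat$.

Apply $\flat$ to every sequent of the proof. The $\E$-inferences become trivial. The \LK-inferences remain correct, since no rule inspects an $\iota$-argument or creates a free variable. To restore the shape of Definition~\ref{def:proof} we need only the reductions of $S_j^\flat\circ t^\flat$ to $(S_j\circ t)^\flat$, where $t$ is $0$, $sn$ or a link term. It suffices that $H$ contain the finitely many heads whose symbols occur in these reductions or in the translated proof.

It remains to check the condition on cycles. Order the symbols of $\E$ as they are defined. On the path from an occurrence of $n$ up to the root of a numeric term, call a defined symbol a {\em record} if it is at least as large as every defined symbol passed before it. Let $\mu(t)$ be the largest multiset of records of such a path in $t$, in the multiset order. For closed $t$ it is empty, and for a non-numeric head we take the maximum over its numeric arguments. This measure has three properties.
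\begin{enumerate}
\item Rewriting a numeric term does not increase $\mu$. On each surviving path, a step changes at most one defined symbol $F$. Either smaller symbols are inserted just after $F$, which changes no record, or $F$ is replaced by smaller symbols. In the second case nothing changes if $F$ was not a record. If it was, it is lost and all new records are smaller than $F$.
\item A subterm has measure at most that of the whole term.
\item If $e$ is a head and $v\neq n$ is neutral, then $\mu(e)<\mu(e\circ v)$. For let $F$ be the largest symbol on some path of $v$. Prefixing this path to a path of $e$ adds the record $F$ and removes only smaller records.
\end{enumerate}
Give a prime head $e$ the weight $(i,\mu(e))$, ordered lexicographically. Here $i=0$ if $e$ is numeric, and otherwise $i\geq1$ is the position of its symbol in $\E$. An edge $[e]\to[e']$ comes from an occurrence of $e'\circ v$ in $(e\circ sn)\nf$. If $e$ is numeric, this is a subterm of that normal form. If not, then either $e'$ has a smaller first coordinate, or $e'\circ v$ has the numeric arguments of $e\circ sn$, up to normalization and leading successors. So weights do not increase along edges, and by the third property they decrease along outer edges. \qed
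\end{proof}

\begin{example}\label{ex:assoc}
Let $0+y\equiv y$ and $sx+y\equiv s(x+y)$. The sequent
\[
P(n+(n+n))\vdash P((n+n)+n),
\]
a version of a well-known test for inductive theorem provers, has no proof over any extension of this theory. The terms $w_t=n+s^t(n+s^tn)$ and $w'_t=(n+s^tn)+s^tn$ are prime. Their rules are $[w_t](sn)\equiv s[w_{t+1}](n)$, and likewise for $w'_t$. Given a proof, choose $H$ to contain exactly those $w_i$ and $w'_i$ with $i<t$, for a large $t$. Make $[w_t]$ constantly $0$ and $[w'_t]$ constantly $1$. Unrolling at $n=t$ then proves $P(t)\vdash P(t+1)$, which is impossible.
\end{example}

\section{Evaluation in Line Models}\label{sec:eval}

Fix a monadic theory and call its defined numeric symbols {\em letters}. A letter $w$ has rules $w(0)\equiv c_w$ and $w(sn)\equiv\rho_w(n)$, where $\rho_w$ is a numeral or a word $s^iw_1\cdots w_r$. Only the edge to the last letter $w_r$ is inner.

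\begin{definition}
A {\em line model} is a set $X=\Lambda\times\mathbb N$ with a map $w\colon X\to X$ for each letter. The point $x=(\ell,v)$ lies on {\em line} $\ell$ and has {\em value} $|x|=v$, and $sx=(\ell,v+1)$. Numerals denote points of a distinguished {\em main line} $*$. We require $|w(\ell,0)|=c_w$. A point $sx$ is a {\em defect} if $w(sx)\neq\rho_w(x)$ for some $w$.
\end{definition}

Let $U$ be a finite set of numeric terms with $n\in U$. Let $X_0$ be the main line, and let $X_{j+1}$ consist of all points lying at or below a point of $U(X_j)$ on its line. This describes a link: it applies a term, and the called component then runs through all smaller arguments.

\begin{lemma}\label{lem:model}
For every such $U$, every $k\geq1$ and every $C$ there is a line model in which
\begin{enumerate}
\item[(a)] $|w(x)|$ is bounded by a $k$-bounded function of $|x|$, for every letter $w$;
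\item[(b)] every defect has value greater than $C$;
\item[(c)] $U(X_{k-1})$ contains no defect.
\end{enumerate}
\end{lemma}

The idea is as follows. A letter that grows too fast is computed by at least $k+1$ nested loops. We change one value deep inside the computation, so that it returns to an earlier state and becomes periodic. Each passage from $X_j$ to $X_{j+1}$ gives access to the interior of only one more loop, so the change stays out of reach.

\begin{proof}
{\em Step 1: loops and ranks.} A letter has at most one inner edge, so distinct cycles of letters are disjoint. Call a letter {\em cyclic} if it lies on a cycle. We compute words in $\mathbb N$ from right to left, using one register. The symbol $s$ adds $1$. A noncyclic $w$ replaces the content $0$ by $c_w$; on any other content it subtracts $1$ and runs $\rho_w$. For a cyclic $w$ and content $v$, unfolding $v$ times gives
\[
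w(v)=L_v\cdots L_1\,a(0),
\]
where $a$ is on the cycle of $w$ and the $L_i$ are words in $s$ and letters strictly below that cycle. We say that a {\em loop} with {\em initial letter} $a$ and $v$ iterations is entered: the register is set to $c_a$, and $L_1,\dots,L_v$ are run. The sequence $L_1,L_2,\dots$ depends only on $a$. A {\em period} is one turn around the cycle, and the endless run of this sequence from $c_a$ is the {\em thread} of $a$.

The {\em rank} of a word is the largest rank of its letters, and $0$ if there are none. A noncyclic $w$ has the rank of $\rho_w$. The rank of a cyclic letter, and of its loops, is one more than the rank of a period.

\smallskip
{\em Step 2: two moments.} Call $a$ {\em critical} if it is cyclic of rank $k+1$ and its thread is unbounded. The outputs of the successive periods of that thread are then unbounded. If $\rho_w$ is a numeral or contains a letter of finite range, then $w$ has finite range. Consequently,
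\begin{equation}\label{eq:noconst}
\text{if $w$ is reachable from a period of $a$, then $\rho_w$ is not a numeral.}
\end{equation}

Let $N$ be a number, to be chosen in Step 6. We single out a moment in the run of a word $L$ of rank $j\geq1$, whenever its output is large enough. Fix an occurrence in $L$ of a letter $w$ of rank $j$. A large output forces its argument and its value to be large. If $w$ is noncyclic, continue in $\rho_w$. If $w$ is cyclic, its loop ends with $N+1$ copies of a fixed period of rank $j-1$. For $j=1$ take the moment just before these copies, and for $j>1$ continue in the first copy.

At this moment exactly $j$ loops are open, of ranks $j,\dots,1$, and each has at least $N$ full iterations left. The instructions that remain, in each of these loops and after them, do not depend on the input. The number of iterations completed by the innermost loop tends to infinity with the output.

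For each critical $a$, apply this to two different periods of its thread. We obtain moments $\tau<\tau'$ with the same remaining instructions. We choose them so that at $\tau'$ the innermost loop has completed $i>C$ iterations. Number the loops entered before $\tau'$ as $1,\dots,h$, not counting the thread itself. For $\ell<h$, let loop $\ell+1$ have initial letter $a_\ell$ and $v_\ell$ iterations. The $k$ loops open at $\tau'$ are the {\em gates}. The innermost gate is loop $h$. At $\tau'$ the register contains $b(i)$ for a letter $b$ on its cycle, and $i\leq v_{h-1}-N$.

\smallskip
{\em Step 3: the model.} Besides the main line, take separate new lines $0,\dots,h$ for each critical $a$. The {\em point held} at a moment up to $\tau'$ is $(\ell,v)$, where $\ell$ loops have been entered and $v$ is the content of the register. Put $w(\ell,0)=(\ell',c_w)$, where
\[
\ell'=\begin{cases}
\text{line $0$ of $w$} & \text{if $w$ is critical},\\
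\ell+1 & \text{if $\ell$ is new, $\ell<h$ and $w=a_\ell$},\\
\ell & \text{if $w$ is noncyclic of rank at most $k$},\\
* & \text{otherwise}.
\end{cases}
\]
Define $w(sx)=\rho_w(x)$ by recursion along the graph and on $|x|$, with one exception for each critical letter: at $\delta=(h-1,i)$, let $b(\delta)$ be the point held at $\tau$. The points $\delta$ are the only possible defects, so (b) holds.

Letters of rank at most $k$ preserve the main line and have their true values on it. The thread of a critical letter, computed in the model, passes through the points held until it reaches $\tau'$. There it returns to the point held at $\tau$ with the same remaining instructions, so it is eventually periodic.

\smallskip
{\em Step 4: growth.} Let $Q$ consist of the points $(*,c_w)$ and all values in the model of cyclic letters of rank $k+1$. Each thread of rank $k+1$ is either bounded and on the main line, or critical. Hence $Q$ is finite.

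We claim that the range of a letter of rank greater than $k$ lies in a union of sets $V(Q)$, where $V$ runs through finitely many words of rank at most $k$ that depend only on the theory. Consider the leftmost letter $w$ of rank greater than $k$ in a word applied to a point. If $w$ is cyclic of rank $k+1$, or its argument has value $0$, its result is in $Q$. Otherwise unfold it to $\rho_w$, which again contains such a letter, and repeat. No letter is unfolded twice, since a period of a cycle of rank greater than $k+1$ contains a letter of rank greater than $k$. This proves the claim, and these letters have finite range.

A letter of rank $j\leq k$ is $j$-bounded, by induction along the graph. The only case to check is a cyclic letter. It applies $(j-1)$-bounded maps at most $|x|$ times to a point of constant value, namely the initial point or the exceptional one. This proves (a).

\smallskip
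{\em Step 5: two estimates.} Consider a critical thread up to $\tau'$. In this step all bounds depend only on the theory, and not on $N,\tau,\tau'$. An {\em anchor} is a point held at the end of any loop, or just before or after an iteration of a loop of rank at least $2$ or of the thread itself.
\begin{itemize}
\item[(E1)] An anchor on a line $\ell<h$ has value within $O(1)$ of $v_\ell$.
\end{itemize}
From the anchor until the next loop is entered, all open loops have rank at least $2$. By~\eqref{eq:noconst}, each instruction in this stretch changes the register by a bounded amount. At most $k$ loops are open inside the endless thread. So within boundedly many instructions either a loop is entered or a full period of an open loop, or of the thread, is run. On large contents such a period must enter a loop. Hence, once the content is large, the next entry follows within boundedly many instructions. If the anchor is large, this gives (E1). If not, it shows that $v_\ell$ is bounded too.
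\begin{itemize}
\item[(E2)] If a loop of rank $1$ has contents $y_0,\dots,y_v$ after $0,\dots,v$ iterations, then $y_v-O(v-t)\leq y_t\leq y_v+O(1)$.
\end{itemize}
By~\eqref{eq:noconst}, its iterations change the content by bounded amounts and act as translations on large contents. So its thread is either bounded or eventually increases in every period. There are only finitely many threads, and (E2) follows.

\smallskip
{\em Step 6: the defects are out of reach.} The {\em stage} of a new line $\ell$, and of its points, is the number of gates among loops $1,\dots,\ell$. Everything held before the period containing $\tau'$ has stage $0$, and $\delta$ has stage $k-1$. For $j<k$ let $Y_j(c)$ consist of the main line and all points $(\ell,v)$ such that
\[
\text{$\ell$ has stage $<j$ and $v\leq v_\ell+c$,}\qquad\text{or}\qquad
\text{$\ell$ has stage $j$ and $|v-v_\ell|\leq c$.}
\]
We claim that for every numeric term $u$ and every $c$ there is $c'\geq c$, depending only on $u$, $c$ and the theory, such that
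\begin{equation}\label{eq:inv}
u(Y_j(c))\subseteq Y_j(c')\qquad\text{whenever $j<k$ and $N>c'$.}
\end{equation}
It suffices to treat letters. We begin with those of rank at most $k$, by induction along the graph. A noncyclic letter yields a numeral, or moves a point by a bounded amount along its line and then applies lower letters.

So let $w$ be cyclic, and let $x=(\ell,v)\in Y_j(c)$ lie on a new line. If $v>v_\ell$, at most $c$ unfoldings express $w(x)$ by lower letters and the value at $(\ell,v_\ell)$ of a letter on the same cycle. We may thus assume $v\leq v_\ell$. If the initial letter for $w(v)$ is not $a_\ell$, then $w(x)$ is on the main line. Otherwise $w(x)$ is the point reached after $v$ iterations of loop $\ell+1$. There are three cases.
\begin{enumerate}
\item The loop is not a gate. Then it contains no gate, so $w(x)$ has the stage of $x$. If its rank is at least $2$, then $w(x)$ is an anchor and (E1) applies. If its rank is $1$, all its points lie on line $\ell+1$ and the last is an anchor. By (E1) and (E2),
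\[
v_{\ell+1}-O(v_\ell-v+1)\leq|w(x)|\leq v_{\ell+1}+O(1),
\]
which suffices for both clauses in the definition of $Y_j$.
\item The loop is a gate, and the $v$ iterations end before $\tau'$. Then $v\leq v_\ell-N$, so $x$ has stage less than $j$. In particular the gate is not the innermost one. Hence $w(x)$ is an anchor whose stage exceeds that of $x$ by one, and (E1) applies.
\item The loop is a gate, and the $v$ iterations end at or after $\tau'$. Then $w(x)$ is the point held $v_\ell-v$ iterations before the end of the corresponding loop open at $\tau$. It has stage $0$. If the rank is at least $2$, it is an anchor. If the rank is $1$, then $x$ has stage $k-1$, so $v_\ell-v\leq c$, and (E1) and (E2) apply as in the first case.
\end{enumerate}
By (E1) we have $Q\subseteq Y_0(O(1))$. So~\eqref{eq:inv} for the remaining letters follows from Step 4.

For $j<k-1$, every point at or below a point of $Y_j(c)$ lies in $Y_{j+1}(c)$. Applying~\eqref{eq:inv} $k$ times gives a constant $c$, independent of $N$, such that $U(X_{k-1})\subseteq Y_{k-1}(c)$ whenever $N>c$. Choose such an $N$. Since $\delta$ has stage $k-1$ and $i\leq v_{h-1}-N$, it is not in $Y_{k-1}(c)$. This proves (c). \qed
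\end{proof}

Call a sequent {\em plain} if every defined symbol on which it depends, directly or through definitions, is non-numeric and has exactly one numeric argument. Nothing is required of the symbols used in its proof.

\begin{theorem}\label{thm:bound}
Let $S(n,\bar z)$ be plain and let $\bar r$ be arbitrary $\iota$-terms. Suppose $S(n,\bar r)$ has a proof with $k$ components. Then there is a $k$-bounded function $\beta$ such that, for every $m$, some instance $S(m,\bar z)\nf[\bar z\backslash\bar r_m]$ has an \LK-proof whose height and formula depth are at most $\beta(m)$. In particular, if $\bar z$ is empty, this holds for $S(m)\nf$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:monadic}, putting into $H$ the head $D(n)$ of every symbol on which $S$ depends. These symbols keep their definitions. So we may assume that the theory is monadic, at the cost of changing $\bar r$. Normalize all sequents and link terms, so that each basecase and stepcase becomes an \LK-derivation.

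Let $t$ range over $0$, $n$, $sn$ and the link terms. Fix an innermost reduction of each $S_j\circ t$ to normal form. Let $U$ contain the terms $t$ and every numeric argument at which a rule is applied in these reductions. Let $C$ bound the numerals in $U$, and take the model of Lemma~\ref{lem:model}.

For an expression $E$ and a point $x$ we define a first-order expression $E^x$. Evaluate numeric terms in the model with $n=x$. Under an uninterpreted symbol, replace a point by the numeral of its value. Expand a non-numeric defined symbol at a point of value $0$ by its first rule, and at a point $sy$ by its second rule evaluated at $y$. This is a recursion along the graph and on values, because cycles contain only inner edges. Recursion within one strongly connected part of the graph adds $O(|x|+1)$ to the logical depth. By (a) and induction along the graph, the depth of $E^x$ is therefore $k$-bounded in $|x|$. Evaluation replaces function symbols by terms and predicates by formulas, so it preserves \LK-derivations.

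For $y\in X_{k-1}$ and every line $\ell$ we claim that
\begin{equation}\label{eq:match}
\bigl((S_j\circ t)\nf\bigr)^y=S_j^{\,t(y)},\qquad (S_j\circ0)\nf=S_j^{(\ell,0)}.
\end{equation}
Follow the chosen reductions and let each occurrence of $0$ carry a line. This is $*$, with two exceptions. In the second equation the substituted $0$ carries $\ell$. And when $w(0)\equiv c_w$ is applied to a zero on line $\ell'$, the new zero carries the line of $w(\ell',0)$. Then every step preserves evaluation. Indeed, a numeric successor rule is applied only at a value at most $C$ or at a point of $U(X_{k-1})$, and neither is a defect. In a normal form, numerals occur only under uninterpreted symbols, which ignore lines. This proves~\eqref{eq:match}.

Now let $X_j^m$ be defined like $X_j$, but starting from the points $(*,0),\dots,(*,m)$. By (a), all values in $X^m_{k-1}$ are at most $B(m)$ for a $k$-bounded $B$. We construct an \LK-proof of $S_j^x$ for each $x\in X^m_{k-j}$, by induction on $j$ and $|x|$. If $|x|=0$, use the basecase. If $x=sy$, evaluate the stepcase at $y$. By~\eqref{eq:match} it derives $S_j^x$ from instances of $S_j^y$ and of sequents $S_i^{g(y)}$ with $i<j$. Here $g(y)\in X^m_{k-j+1}\subseteq X^m_{k-i}$, so all these sequents already have proofs. Substitution of $\iota$-terms preserves height and depth.

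The proof of $S_k^{(*,m)}$ has height $O(k(B(m)+1))$, and the depth of its formulas is $k$-bounded in $m$. Since $S$ is plain, its end-sequent is an instance of $S(m,\bar z)\nf$ as required. \qed
\end{proof}

\section{The Number of Components}\label{sec:number}

\subsection{A Strict Hierarchy}

Our hard sequents are relational forms of the Ackermann branches, in the tradition of Orevkov~\cite{Orevkov} and Boolos~\cite{Boolos}. Let $\oo$ and $f$ be uninterpreted, and define $\widehat S(0)\equiv\oo$ and $\widehat S(sx)\equiv f\widehat S(x)$. Let $\Gamma_k$ consist of $\forall x\,R_0(x,ffx)$ and, for $1\leq j\leq k$,
\[
R_j(\oo,f\oo),\qquad
\forall x\forall y\forall z\,\bigl(R_j(x,y)\wedge R_{j-1}(y,z)\to R_j(fx,z)\bigr).
\]
Let $A_k$ be the sequent $\Gamma_k\vdash R_k(\widehat S(n),\widehat S(F_kn))$.

\begin{theorem}\label{thm:strict}
The sequent $A_k$ has a cut-free proof with $k$ components. For $k\geq4$ it has no proof with fewer components, even with cuts and further primitive recursive definitions.
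\end{theorem}

\begin{proof}
Let $S_j$ be $\Gamma_k\vdash R_j(\widehat S(n),\widehat S(F_jn))$. Its basecase is $R_j(\oo,f\oo)$. For the stepcase, instantiate the last axiom with $\widehat S(n)$, $\widehat S(F_jn)$ and $\widehat S(F_{j-1}F_jn)$. The first premise is the self-link. The second is a link to $S_{j-1}$ at $F_jn$ or, for $j=1$, an instance of the axiom for $R_0$.

Suppose $k\geq 4$ and fewer components suffice. The sequent $\Gamma_k\vdash R_k(\widehat S(n),z)$ is plain. Apply Theorem~\ref{thm:bound} and eliminate cuts. Since $k-1\geq3$, we obtain cut-free proofs of sequents $\Gamma_k\vdash R_k(f^m\oo,r_m)$ whose number of logical inferences is $(k-1)$-bounded in $m$.

The quantifier-free instances of $\Gamma_k$ used in such a proof are Horn clauses which propositionally imply the succedent. So the succedent follows from them by forward chaining. By induction on $j$ and $a$, an atom $R_j(f^a\oo,r)$ can be derived only for $r=f^{F_j(a)}\oo$, and only in one way. Write numbers for the terms $f^a\oo$. For $m\geq1$ the derivation of $R_k(m,F_k(m))$ contains $R_{k-1}(F_k(m-1),F_k(m))$, whose first argument is again positive. Continuing, it contains $R_1(a,F_k(m))$ with $2a+1=F_k(m)$. This atom needs the $a$ instances $R_0(2i+1,2i+3)$ with $i<a$, each introduced by its own inference. Hence $F_k$ is $(k-1)$-bounded, a contradiction. \qed
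\end{proof}

\begin{corollary}\label{cor:all}
Every $j\geq1$ is the component number of some sequent.
\end{corollary}

\begin{proof}
Take $k>j$ with $k\geq4$, and the proof $S_1,\dots,S_k$ of $A_k$. The sequents ${\vdash\varphi_1},\dots,{\vdash\varphi_j}$ form a proof with $j$ components. If $\vdash\varphi_j$ had a proof with fewer, we could append $S_{j+1},\dots,S_k$ and derive their links to $S_1,\dots,S_j$ from links to $\vdash\varphi_j$. This contradicts Theorem~\ref{thm:strict}. \qed
\end{proof}

\subsection{Fusion in the Presence of Equality}

Let $\SiLK^=$ be the calculus with a predicate $=$ on $\omega$ and the additional axioms
\[
\vdash t=t,\qquad t=t',\,A(t)\vdash A(t')
\]
for numeric terms $t,t'$ and formulas $A$. There is still only one numeric variable. We get $st\neq0$ from the predicate defined by $Z(0)\equiv(0=0)$ and $Z(sx)\equiv(0\neq0)$.

To count components we stratify formulas without free $\iota$-variables. A formula is {\em $j$-derivable} if it follows in \LKE\ with equality from finitely many instances $\psi(g(n))$ of lemmata of levels $1,\dots,j$. A formula $\psi(n)$ is a {\em lemma of level $j+1$} if $\psi(0)$ and $\psi(n)\to\psi(sn)$ are $j$-derivable. A formula written with placeholders $x,y,\dots$ is called $j$-derivable if each of its instances by terms in $n$ is.

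A $j$-derivable formula has a proof with $j+1$ components. The $i$-th component is the conjunction of the finitely many lemmata of level $i$ that are used, and the last component derives the formula. Links in basecases are removed by unrolling.

We use the following definitions.
\begin{align*}
p0&\equiv0, & psx&\equiv x,\\
\ifz(0,y,z)&\equiv y, & \ifz(sx,y,z)&\equiv z,\\
d0&\equiv0, & dsx&\equiv ssdx,\\
e0&\equiv s0, & esx&\equiv sdex,\\
r0&\equiv0, & rsx&\equiv\ifz(rx,\,x,\,prx),\\
\lambda0&\equiv0, & \lambda sx&\equiv\ifz(rx,\,s\lambda x,\,\lambda x),\\
b0&\equiv0, & bsx&\equiv\ifz\bigl(rx,\,0,\,\ifz(rrsx,\,sbx,\,bx)\bigr),\\
J(0,y)&\equiv ey, & J(sx,y)&\equiv dJ(x,y).
\end{align*}
In binary notation, $rx$ is the complement of $x$ and $\lambda x$ is its length. For $x>0$, the number of leading ones of $x$ is $bx+1$. The number $J(x,y)$ consists of $y+1$ ones followed by $x$ zeros. This pairing is useful because it is built from unary operations whose effect can be verified with one variable.

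\begin{lemma}\label{lem:clock}
The following formulas are $4$-derivable.
\begin{gather}
r(sdx)=d(rx)\ \wedge\ \lambda(sdx)=s(\lambda x),\label{eq:odd}\\
x\neq0\ \to\ r(dx)=sd(rx)\ \wedge\ b(dx)=bx,\label{eq:even}\\
ex\neq0\ \wedge\ r(ex)=0\ \wedge\ \lambda(ex)=sx\ \wedge\ b(ex)=x.\label{eq:ones}
\end{gather}
\end{lemma}

\begin{proof}
The formula $n=0\vee n=spn$ is a lemma of level $1$. It lets us argue by cases on any term, and it gives $dx=0\leftrightarrow x=0$.

Formula~\eqref{eq:odd} for $x=n$ is a lemma of level $2$. It holds at $0$. Assume it at $n$, and recall that $dsn=s(sdn)$.
\begin{itemize}
\item If $rn=0$, then $r(sdn)=0$. So $r(dsn)=sdn$ and $\lambda(dsn)=ss\lambda n$, while $rsn=n$ and $\lambda sn=s\lambda n$.
\item If $rn=sy$, then $r(sdn)=ssdy$. So $r(dsn)=sdy$ and $\lambda(dsn)=s\lambda n$, while $rsn=y$ and $\lambda sn=\lambda n$.
\end{itemize}
In both cases $r(dsn)=sd(rsn)$ and $\lambda(dsn)=s(\lambda sn)$. One more application of the rules gives~\eqref{eq:odd} at $sn$. We have also shown that the first equation of~\eqref{eq:even} is $2$-derivable. It follows that $rr(sdx)=r(d(rx))$ vanishes exactly when $rx$ does. So the formula
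\begin{equation}\label{eq:b}
x\neq0\ \to\ b(sdx)=\ifz\bigl(rx,\,sb(dx),\,b(dx)\bigr)
\end{equation}
is $2$-derivable.

Next, $b(dsn)=b(sn)$ is a lemma of level $3$. Both sides vanish at $0$. Put $u=sn$ and assume $b(du)=bu$. By definition,
\[
b(dsu)=\ifz\bigl(r(sdu),\,0,\,\ifz(rr(dsu),\,sb(sdu),\,b(sdu))\bigr).
\]
Here $r(sdu)=d(ru)$ and $rr(dsu)=r(sd(rsu))=d(rrsu)$. So both tests have the same outcome as in the definition of $b(su)$. If $ru\neq0$, then $b(sdu)=bu$ by~\eqref{eq:b}. Hence $b(dsu)=b(su)$, and~\eqref{eq:even} is $3$-derivable.

Finally,~\eqref{eq:ones} for $x=n$ holds at $0$, and its step follows from \eqref{eq:odd}, \eqref{eq:even} and~\eqref{eq:b}. It is a lemma of level $4$. \qed
\end{proof}

\begin{lemma}[Induction with side parameters]\label{lem:side}
Let $j\geq4$. If $\theta(\bar x,0)$ and $\theta(\bar x,y)\to\theta(\bar x,sy)$ are $j$-derivable, then $\theta(\bar x,y)$ is $(j+1)$-derivable.
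\end{lemma}

\begin{proof}
We first take a single side parameter and derive the diagonal instance $\theta(n,n)$. If $rn=0$, then $bsn=0$. Otherwise $\lambda sn=\lambda n$, and $bsn$ is $bn$ or $sbn$. Hence $\theta(p\lambda n,bn)$ is a lemma of level $j+1$. By~\eqref{eq:ones}, its instance at $en$ gives $\theta(n,n)$.

Now let $h(n)$ be any term, and consider the formula
\[
J(y,h(x))\neq0\ \wedge\ \lambda rJ(y,h(x))=y\ \wedge\ bJ(y,h(x))=h(x).
\]
By Lemma~\ref{lem:clock}, its basecase and its step in $y$ are $4$-derivable. The diagonal case shows that
\begin{equation}\label{eq:pair}
\lambda rJ(n,h(n))=n\ \wedge\ bJ(n,h(n))=h(n)
\end{equation}
is $5$-derivable.

To derive an arbitrary instance $\theta(\bar g(n),h(n))$, let $\theta'(x,y)$ be $\theta(\bar g(\lambda rx),by)$. Since $bsy$ is $0$, $by$ or $sby$, the basecase and the step for $\theta'$ are $j$-derivable. So $\theta'(n,n)$ is $(j+1)$-derivable. Substitute $J(n,h(n))$ for $n$ and use~\eqref{eq:pair}. \qed
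\end{proof}

In particular, associativity of addition is derivable, so the sequent of Example~\ref{ex:assoc} is provable in $\SiLK^=$. We can now carry out a bounded form of Gentzen's argument.

\begin{theorem}\label{thm:eight}
Every sequent provable in $\SiLK^=$, and hence every sequent provable in \SiLK, has a $\SiLK^=$-proof with at most eight components over an extension of its equational theory by primitive recursive definitions.
\end{theorem}

\begin{proof}
Take a proof $S_1,\dots,S_k$ with link terms $g_1,\dots,g_q$, and let $\varphi_0$ be $0=0$. Define addition as in Example~\ref{ex:assoc}, and put
\begin{align*}
\Psi_j(0)&\equiv\varphi_j(0), & \Psi_j(sx)&\equiv\Psi_j(x)\wedge\varphi_j(sx),\\
G0&\equiv0, & Gsx&\equiv Gx+g_1(x)+\dots+g_q(x).
\end{align*}
The formulas $\Psi_0(x)$ and $\Psi_j(x)\to\varphi_j(x)$ are $1$-derivable. By Lemma~\ref{lem:side}, induction on $x$ shows that
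\[
x+0=x,\qquad x+sy=s(x+y),\qquad \Psi_j(x+y)\to\Psi_j(y)
\]
are $5$-derivable. A second application shows that $x+y=y+x$ is $6$-derivable, and hence so is
\begin{equation}\label{eq:mono}
\Psi_j(x+y)\to\Psi_j(x)\wedge\Psi_j(y).
\end{equation}

We claim that for every $j=1,\dots,k$ the formula
\[
\Psi_{j-1}(Gn)\to\Psi_j(n)
\]
is a lemma of level $7$. At $0$ it follows from the given basecases. Assume it at $n$, and assume $\Psi_{j-1}(Gsn)$. By~\eqref{eq:mono} we obtain $\Psi_{j-1}(Gn)$ and all the formulas $\varphi_{j-1}(g_i(n))$. The hypothesis gives $\Psi_j(n)$ and hence $\varphi_j(n)$. These formulas imply every link in the stepcases of $S_1,\dots,S_j$. They have no free $\iota$-variables, so adding them as assumptions violates no eigenvariable condition. The stepcases yield $\varphi_j(sn)$, and therefore $\Psi_j(sn)$.

All $k$ lemmata have the same level. Their instances at $G^{k-1}n,\dots,Gn,n$ lead from $\Psi_0(G^kn)$ to $\Psi_k(n)$. So $\varphi_k(n)$ is $7$-derivable, and an eighth component derives $S_k(n)$. \qed
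\end{proof}

\section{Conclusion}\label{sec:concl}

Over primitive recursive definitions, the number of components of a \SiLK-proof is a resource which cuts, new definitions and fast link functions cannot replace. Equality on the numeric sort changes this. For $k\geq4$ the sequent $A_k$ needs $k$ components without equality and at most eight with it, although equality does not occur in $A_k$.

We do not claim that eight is optimal, and the least possible constant remains open. We also leave open whether Theorem~\ref{thm:strict} extends to the more general convergent rewrite systems of~\cite{CL}, since the stratification in Lemma~\ref{lem:monadic} uses the primitive recursive format.

\end{document}
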